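# Exact Worst-Case Conditions for the Diffusion Adaptive Projected Subgradient Method with Moving Minimizers on Doubly Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Cavalcante, Yamada, and Mulgrew proved that their diffusion algorithm attains asymptotic optimality and consensus if one point eventually minimizes every local cost and the network contracts disagreement at every iteration. We study the same algorithm, with prescribed step sizes bounded away from zero and two, when the minimizers vary with the node and with time. In dimension at least two, and for every sequence of doubly stochastic weight matrices, we determine the worst-case error over all 1-Lipschitz convex costs with given minimizers. It equals an explicit norm, up to factors independent of the topology, the dimension, and the horizon. In this setting, optimality and consensus hold for all such costs and all initial points if and only if two conditions are met: the network mixes uniformly, and the minimizers lie at square-summable distance from one path of finite length. For diffusion NLMS with worst-case regressors on such a uniformly mixing network, a Gaussian random walk with increments of size $i^{-\gamma}$ is tracked with vanishing output error exactly when $\gamma>3/4$.

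**Index Terms—** adaptive projected subgradient method, diffusion networks, consensus, tracking, worst-case analysis

## I. INTRODUCTION

In a diffusion network, each node corrects its estimate with local data and then combines the result with the estimates of its neighbors. The data change over time, and often so does the quantity being estimated. Different nodes may also observe slightly different versions of that quantity. It is therefore natural to ask how much motion and disagreement a diffusion algorithm can tolerate.

Cavalcante, Yamada, and Mulgrew [1] brought the adaptive projected subgradient method [2] to these networks. Their Theorem 1 gives asymptotic optimality when one point minimizes all local costs from some time on. It gives consensus when, in addition, every combination matrix contracts disagreement by a fixed factor. Later studies treat broadcast communication [3], malfunctioning nodes [4], and noisy or fading links [5], [6], and they keep the common minimizer. Summable perturbations of the iterates are allowed in [6], [7]. After a change of variables, these cover a common minimizer that travels a finite distance.

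Related upper bounds are classical. They cover disturbances of finite energy [8] and comparators of finite path length, both for one learner [9], [10] and for networks [11]. In the opposite direction, particular disturbances are known to cause drift and bursts in poorly excited filters [12], [13], whereas relaxed projections onto finitely many affine subspaces of a Euclidean space stay bounded (see [14] and its references). To our knowledge, no earlier result decides whether the conclusions of [1] hold for a given network and a given motion of the minimizers.

Here we decide this question in the worst case over the costs, without modifying the algorithm. We define a norm of the motion that depends on the network, and we show that it bounds the accumulated error on every network allowed in [1], connected or not. For nonnegative weights and dimension at least two, the bound is attained for *every* motion and *every* network, up to a factor depending only on the step-size parameters and the number of nodes. In that setting, both hypotheses of [1] can thus be replaced by weaker ones that are necessary and sufficient.

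The upper bound extends the energy arguments of [1], [8], [9]. The main new step is the converse, which converts a dual certificate for the norm into actual data for the algorithm. It exploits the known fact that many small projections can rotate a vector with little loss of length (see, e.g., [15]).

Sect. II fixes notation. Sect. III formulates the problem, states the theorem, and gives examples. Sect. IV treats system identification. The proofs are in the appendices.

## II. BASIC TOOLS IN CONVEX ANALYSIS

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\otimes$ for the Kronecker product. The standard basis of $\mathbb R^M$ is $e_1,\dots,e_M$. A vector $g$ is a subgradient of a convex function $\Theta:\mathbb R^M\to\mathbb R$ at $h$ if
$$\Theta(h)+\langle g,h'-h\rangle\le\Theta(h')\qquad(h'\in\mathbb R^M).\tag{1}$$

A vector $x\in\mathbb R^{MN}$ consists of blocks $x_1,\dots,x_N\in\mathbb R^M$. The consensus subspace $\mathcal C$ is the set of vectors whose blocks are equal, and $J$ is the orthogonal projection onto $\mathcal C$. We also use the fact that every norm on a finite-dimensional space is the dual of its dual norm.

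## III. ANALYSIS OF THE SCHEME

### A. Problem formulation

Fix points $z_k[i]\in\mathbb R^M$ for $k=1,\dots,N$ and $i\ge0$, and stack them into $z[i]\in\mathbb R^{MN}$. Convex costs $\Theta_k[i]:\mathbb R^M\to[0,\infty)$ are *admissible* if $z_k[i]$ minimizes $\Theta_k[i]$ for all $k$ and $i$. As in [1], node $k$ knows its cost and the minimum value $\Theta_k^\star[i]$. The points $z_k[i]$ enter only the analysis, and the costs need not share a minimizer at any time.

Let $h_k[i]$ be the estimate of node $k$, let $g_k[i]$ be a subgradient of $\Theta_k[i]$ at $h_k[i]$, and define the error
$$E_k[i]:=\Theta_k[i](h_k[i])-\Theta_k^\star[i].$$
Stack the estimates into $\psi[i]\in\mathbb R^{MN}$ and the errors into $E[i]\in\mathbb R^N$. The iteration of [1, Eq. (5)] is
$$\psi[i+1]=P[i]\big(\psi[i]-\Phi[i]\big),\qquad \Phi_k[i]:=\frac{\mu_k[i]E_k[i]}{\|g_k[i]\|^2+\delta_k[i]}\,g_k[i].\tag{2}$$
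*Asymptotic optimality* means $E[i]\to0$. *Asymptotic consensus* means $(I-J)\psi[i]\to0$.

The following conditions, taken from [1, Theorem 1(b)], are in force throughout.

**Assumption 1:** The sequences $P[i]$, $\mu_k[i]$, and $\delta_k[i]$ are prescribed. They satisfy $\|P[i]\|_2=1$, $P[i]x=x$ for $x\in\mathcal C$, $\mu_k[i]\in[\epsilon_1,2-\epsilon_2]\subset(0,2)$, and $0<\delta_k[i]\le\bar\delta$.

For $x\in\mathcal C$ we have $\|P[i]^\top x-x\|^2\le2\|x\|^2-2\langle x,P[i]x\rangle=0$. Hence $P[i]J=JP[i]=J$. We set
$$\kappa:=\max\{1,(1+\bar\delta)/\epsilon_1\},\qquad\theta:=1/(10\kappa).$$

The next assumption is needed only for the converse statements.

**Assumption 2:** $M\ge2$, and $P[i]=W[i]\otimes I_M$, where $W[i]$ has nonnegative entries.

Under both assumptions, the matrices $W[i]$ form an arbitrary doubly stochastic sequence.

The converse statements use only *regression costs*,
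$$\Theta_k[i](h)=|u_k[i]^\top(h-z_k[i])|,\qquad\|u_k[i]\|=1.$$
These are admissible and 1-Lipschitz. Put $\lambda_k[i]:=\mu_k[i]/(1+\delta_k[i])\in[1/\kappa,2)$. For regression costs, (2) becomes the diffusion normalized least-mean-square (NLMS) recursion
$$\psi[i+1]=P[i]\big(\psi[i]-S[i](\psi[i]-z[i])\big),\qquad S[i]:=\operatorname{diag}_k\big(\lambda_k[i]u_k[i]u_k[i]^\top\big).\tag{3}$$

### B. Exact conditions for the diffusion method

We first define the quantity that governs the error. Let
$$D[i]:=(I-P[i]P[i]^\top)^{1/2}$$
be the defect matrix of the contraction $P[i]^\top$. It satisfies $JD[i]=0$ and $\|D[i]x\|^2=\|x\|^2-\|P[i]^\top x\|^2$.

**Definition 1:** A *representation* of $z$ on $[0,T]$ consists of vectors $a[i],c[i],d[i]\in\mathbb R^{MN}$, $0\le i\le T$, such that $b[i]:=z[i]-a[i]$ obeys
$$b[0]=\psi[0]+d[0],\qquad b[i+1]=P[i]b[i]+D[i]c[i]+d[i+1]\quad(i<T).\tag{4}$$
Its *size* is
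$$\sum_{i=0}^T\|d[i]\|+\Big(\sum_{i=0}^T\big(\|a[i]\|^2+\|c[i]\|^2\big)\Big)^{1/2}.$$
We denote the least size by $V[T]$. It is nondecreasing in $T$, and we put $V[\infty]:=\sup_TV[T]$.

Thus $z$ is compared with a reference path $b$ that the network itself transports. Scatter around $b$ is charged quadratically, and so is motion in the directions that the network damps. All other motion is charged by its length. The construction is a network version of the $K$-functional of interpolation theory [16].

**Definition 2:** The network is *uniformly mixing* if there are $L\ge1$ and $\eta\in(0,1)$ such that
$$\|P[i+L-1]\cdots P[i](I-J)\|_2\le\eta\qquad(i\ge0).$$

This is the usual uniform ergodicity. The contraction hypothesis of [1, Theorem 1(c)] is the case $L=1$.

**Lemma 1:** (Properties of $V$) Let $v[0]:=z[0]-\psi[0]$ and $v[i+1]:=z[i+1]-P[i]z[i]$.

1) $V[T]$ is the maximum of $\sum_{i=0}^T\langle x[i],v[i]\rangle$ over all $x[0],\dots,x[T]\in\mathbb R^{MN}$ satisfying
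$$\max_i\|x[i]\|\le1,\qquad \|x[T]\|^2+\sum_{i<T}\Big(\|x[i]-P[i]^\top x[i+1]\|^2+\|D[i]x[i+1]\|^2\Big)\le1.\tag{5}$$

2) $V[\infty]<\infty$ if and only if $z$ has a representation of finite size on $[0,\infty)$.

*Proof:* See Appendix I.

The next lemma shows that every small path of small energy is the projection of an NLMS trajectory with target zero. Its constant does not depend on the network.

**Lemma 2:** (Lifting) Let $M\ge2$, let $w\in\mathbb R^M$ be a unit vector, and let $n\le\infty$. For $0\le j<n$, let $\lambda_{k,j}\in[1/\kappa,2)$ and $Q[j]=A[j]\otimes I_M$, with $A[j]$ doubly stochastic. Suppose that all blocks of $x[0],x[1],\ldots$ are orthogonal to $w$, and that
$$\sup_j\|x[j]\|\le\theta,\qquad\sum_{j<n}\Big(\|x[j+1]-Q[j]x[j]\|^2+\|x[j]\|^2-\|Q[j]x[j]\|^2\Big)\le\theta^2.\tag{6}$$
Then there are $y[j]\in\mathbb R^N$ and unit vectors $u^\pm_{k,j}$ such that $p^\pm[j]:=\pm x[j]+y[j]\otimes w$ satisfy $\|p^\pm[0]\|=\sqrt N$ and
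$$p^\pm[j+1]=(I-S_j^\pm)Q[j]p^\pm[j],\qquad S_j^\pm:=\operatorname{diag}_k\big(\lambda_{k,j}u^\pm_{k,j}(u^\pm_{k,j})^\top\big).$$

*Proof:* See Appendix II.

We can now state the main result.

**Theorem 1:** (Diffusion method with moving minimizers) Consider (2) under Assumption 1.

**(a) (Error bound)** For all admissible costs, every $\psi[0]$, and every $T$,
$$\sum_{i=0}^T\sum_{k=1}^N\frac{E_k[i]^2}{\|g_k[i]\|^2+\delta_k[i]}\le\frac{8V[T]^2}{\epsilon_1\epsilon_2^2}.\tag{7}$$

**(b) (Tightness)** Under Assumption 2, for every $\psi[0]$ and every $T$,
$$\frac{V[T]}{20\kappa\sqrt N}\le\sup\|E[T]\|\le\sup\Big(\sum_{i=0}^T\|E[i]\|^2\Big)^{1/2}\le\frac{3\sqrt\kappa}{\epsilon_2}V[T],\tag{8}$$
where the suprema are over admissible 1-Lipschitz costs. Regression costs suffice for the lower bound.

**(c) (Asymptotic optimality)** If $V[\infty]<\infty$, then $\sum_i\|E[i]\|^2<\infty$ for all admissible costs for which the subgradients $g_k[i]$ are bounded. If $V[\infty]=\infty$ and Assumption 2 holds, then there are regression costs with $\limsup_i\|E[i]\|=\infty$.

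**(d) (Asymptotic consensus)** Consider the following conditions.

- **(C1)** The network is uniformly mixing.
- **(C2)** There are points $h^\star[i]\in\mathbb R^M$ such that
$$\sum_i\|h^\star[i+1]-h^\star[i]\|+\sum_i\sum_k\|z_k[i]-h^\star[i]\|^2<\infty.$$

Condition (C2) implies $V[\infty]<\infty$, and the two are equivalent under (C1). If (C1) and (C2) hold, then $\sum_i\|(I-J)\psi[i]\|^2<\infty$ for all admissible costs. If (C1) fails and Assumption 2 holds, then there are regression costs for which consensus fails from Lebesgue-almost every $\psi[0]$.

*Consequently, under Assumption 2, asymptotic optimality and consensus hold for all admissible 1-Lipschitz costs and all initial points if and only if (C1) and (C2) hold.*

*Proof:* See Appendix III.

**Remark 1:** (On Theorem 1)

1) Under the hypotheses of [1, Theorem 1(b)], all $z_k[i]$ can be taken equal to one point for large $i$, so (C2) holds. Parts (b) and (c) of that theorem are therefore special cases. Its one-step monotonicity statement is unaffected.

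2) Suppose that (C1) and (C2) hold and that the costs are $G$-Lipschitz. Then every node also minimizes the global cost $\Theta[i]:=\sum_l\Theta_l[i]$ asymptotically, because
$$0\le\Theta[i](h_k[i])-\inf\Theta[i]\le\sum_l\big(E_l[i]+G\|h_k[i]-h_l[i]\|\big).$$

3) The restriction $M\ge2$ is needed. If $M=1$, $\mu_k[i]\le1$, and the weights are nonnegative, then (1) makes every new estimate a convex combination of current estimates and minimizers. The estimates then stay bounded for $z_k[i]=(-1)^i$, although (C2) fails.

4) The converse statements concern the worst case. Their regressors are chosen with knowledge of $z$ and $P$, and they need not have a shift structure. A particular cost sequence may behave well even if $V[\infty]=\infty$.

### C. Examples for Theorem 1

**Example 1:** (Too much communication can destabilize) Let $N=2$, $M\ge2$, and
$$z_1[i]=-z_2[i]=(i+1)^{-1/2}e_1.$$
Let $P[i]=J$ at times $t_1<t_2<\cdots$, and $P[i]=I$ otherwise. Then
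$$V[\infty]<\infty\iff\sum_n\frac1{t_n+1}<\infty.$$

For sufficiency, take $a=0$, $c[t_n]=z[t_n+1]$, and $c[i]=0$ at all other times. Each $d[i+1]$ is then either zero or $z[i+1]-z[i]$, so $d$ is summable.

For necessity, apply Lemma 1 with $T=t_m$. Take $x[i]=0$ for $i\le t_1$, and
$$x[i]=\chi_n\,z[t_{n+1}]/\|z[t_{n+1}]\|\qquad(t_n<i\le t_{n+1}).$$
The constraints (5) reduce to $2\sum_n\chi_n^2\le1$, and the objective is $\sum_n\chi_n\|z[t_{n+1}]\|$. Hence $V[t_m]^2\ge\sum_{n=2}^m1/(t_n+1)$.

Averaging at the times $n^2$ thus guarantees asymptotic optimality for 1-Lipschitz costs. Averaging at every time allows unbounded errors, although both minimizers tend to zero.

**Example 2:** (The factor $\sqrt N$ in (8) is needed) Let $P[i]=I$ and $\psi[0]=0$. Let $z_k[i]$ jump from $0$ to $e_1$ at time $4Nk$, and put $T=4N^2+2N$. The vectors
$$x_k[i]=\max\{0,\,1-|i-4Nk|/(2N)\}\,e_1$$
satisfy (5) and give $V[T]\ge N$. On the other hand, (7) applied to each isolated node bounds both suprema in (8) by $3\sqrt{\kappa N}/\epsilon_2$.

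## IV. APPLICATION TO DISTRIBUTED SYSTEM IDENTIFICATION

### A. Estimation problem

Suppose that node $k$ observes a unit regressor $u_k[i]$ and the measurement
$$m_k[i]=u_k[i]^\top h^\circ[i]+n_k[i],$$
where $h^\circ[i]$ is a time-varying system and $n_k[i]$ is noise. The cost $|u_k[i]^\top h-m_k[i]|$ is a regression cost with $z_k[i]=h^\circ[i]+n_k[i]u_k[i]$. The error $E_k[i]$ is the magnitude of the a priori output error.

Suppose that the noise has finite energy and that $h^\circ$ is the sum of a square-summable sequence and a path of finite length. Then (C2) holds. By Theorem 1, the output errors are square-summable on every network satisfying Assumption 1, with no excitation condition.

### B. Analysis of a random-walk model

The following model has a sharp threshold below the one given by path length. Let $\gamma>0$, $n_k[i]=0$, and
$$h^\circ[i]=\sum_{j=1}^ij^{-\gamma}\xi[j],$$
where the $\xi[j]$ are independent standard Gaussian vectors in $\mathbb R^M$. Almost surely, this path converges when $\gamma>1/2$, but it has finite length only when $\gamma>1$.

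**Proposition 1:** (Threshold $3/4$) Let the network be uniformly mixing, and let Assumption 2 hold. With probability one, the following statements hold for every $\psi[0]$.

i) If $\gamma>3/4$, then $\sum_i\big(\|E[i]\|^2+\|(I-J)\psi[i]\|^2\big)<\infty$ for all unit regressors.

ii) If $\gamma\le3/4$, then some unit regressors, depending on the realization and on $\psi[0]$, make $E[i]$ unbounded.

*Proof:* See Appendix IV.

## V. CONCLUSION

We have extended the optimality and consensus theorem of [1] to minimizers that move and differ between nodes. For doubly stochastic weights and dimension at least two, the resulting conditions are necessary and sufficient in the worst case over 1-Lipschitz costs. In the same setting, the norm $V[T]$ gives the finite-horizon error up to factors that do not depend on the topology. We have not proved the converse for signed weights, and we have not treated noisy links or unknown minimum values.

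## APPENDIX I: PROOF OF LEMMA 1

*Part 1)* The constraints (4) read $\mathcal L(a,c,d)=v$, where
$$\mathcal L(a,c,d)[0]=a[0]+d[0],\qquad \mathcal L(a,c,d)[i+1]=a[i+1]-P[i]a[i]+D[i]c[i]+d[i+1].$$
The linear map $\mathcal L$ is onto, and the size is a norm of $(a,c,d)$. Hence the least size is attained, and $V[T]$ is a norm of $v$. Its unit ball is the image under $\mathcal L$ of the triples of size at most one.

For any $x$,
$$\begin{aligned}\sum_i\langle x[i],\mathcal L(a,c,d)[i]\rangle={}&\sum_i\langle x[i],d[i]\rangle+\langle x[T],a[T]\rangle\\&+\sum_{i<T}\Big(\langle x[i]-P[i]^\top x[i+1],a[i]\rangle+\langle D[i]x[i+1],c[i]\rangle\Big).\end{aligned}$$
This is at most one for all triples of size at most one exactly when (5) holds. So (5) describes the dual unit ball, and the formula follows.

*Part 2)* A representation on $[0,\infty)$ restricts to one on each $[0,T]$, which gives one implication. Conversely, let $V[\infty]<\infty$, and take an optimal representation for each $T$. All their entries have norm at most $V[\infty]$, so a diagonal subsequence converges entrywise. The limit satisfies (4) for all $i$. By Fatou's lemma, its size is at most $V[\infty]$. ∎

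## APPENDIX II: PROOF OF LEMMA 2

*A convex potential.* Write a point of $\mathbb R^M$ as $p=x+yw$ with $x\perp w$. We claim that
$$\Gamma(p):=-\log\|p\|+4\|x\|^2$$
is convex on the convex set $\mathcal R:=\{p:\ \|x\|\le1/4,\ y\ge1/2\}$.

Put $s=\|p\|^2$. On $\mathcal R$ we have $s\ge1/4$, $\|x\|^2/s\le1/4$, and $y^2/s\ge3/4$. Take a direction $\xi+tw$ with $\xi\perp w$. The inequality $(A+B)^2\ge\frac23B^2-2A^2$ gives
$$\frac{2(\langle x,\xi\rangle+yt)^2}{s}\ge t^2-\|\xi\|^2.$$
The second derivative of $\Gamma$ in this direction is therefore
$$\frac1s\Big(\frac{2(\langle x,\xi\rangle+yt)^2}{s}-\|\xi\|^2-t^2\Big)+8\|\xi\|^2\ge\Big(8-\frac2s\Big)\|\xi\|^2\ge0.$$
This proves the claim.

*The induction.* We construct $p=p^+$. The terms of the series in (6) are nonnegative. Let $\sigma_j\le\theta^2$ be the sum of the first $j$ of them. We maintain
$$\|p_k[j]\|\le1,\qquad y_k[j]\ge\tfrac12,\qquad H[j]:=-\sum_k\log\|p_k[j]\|\le8\kappa\sigma_j.\tag{9}$$
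Choose $y_k[0]=(1-\|x_k[0]\|^2)^{1/2}$. Then (9) holds at $j=0$, and $\|p[0]\|=\sqrt N$.

Assume (9) at $j$. Every term of $H[j]$ is nonnegative, and $H[j]\le8\kappa\theta^2\le0.08$. Hence $\|p_k[j]\|>0.9$ for every $k$. Since $\|x_k[j]\|\le0.1$ and $y_k[j]>0$, it follows that $y_k[j]>3/4$.

*The combination step.* Let $\tilde p=Q[j]p[j]$, with blocks $\tilde p_k=\tilde x_k+\tilde y_kw$. Each block is a convex combination of the blocks $p_l[j]\in\mathcal R$, so
$$\|\tilde p_k\|\le1,\qquad\|\tilde x_k\|\le0.1,\qquad\tilde y_k>3/4.$$
The columns of $A[j]$ also sum to one, so Jensen's inequality gives $\sum_k\Gamma(\tilde p_k)\le\sum_k\Gamma(p_k[j])$. Equivalently,
$$-\sum_k\log\|\tilde p_k\|\le H[j]+4\big(\|x[j]\|^2-\|Q[j]x[j]\|^2\big).\tag{10}$$

*The regression step.* Fix $k$, and put $\lambda=\lambda_{k,j}$ and $\alpha=\tilde x_k-x_k[j+1]$. Then $\alpha\perp w$, and $\|\alpha\|\le\theta$ by (6). We seek a vector $f=\alpha+\beta w$ with $|\beta|\le\|\alpha\|$, and a unit vector $u$, such that
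$$\lambda uu^\top\tilde p_k=f,\qquad\lambda\langle f,\tilde p_k\rangle=\|f\|^2.\tag{11}$$

If $\alpha=0$, take $f=0$ and any unit $u\perp\tilde p_k$. Such a $u$ exists because $M\ge2$. Otherwise consider
$$\varphi(\beta):=\lambda\big(\langle\alpha,\tilde x_k\rangle+\beta\tilde y_k\big)-\|\alpha\|^2-\beta^2.$$
We have $\varphi(-\|\alpha\|)<0$ and $\varphi(\|\alpha\|)\ge\|\alpha\|(0.65/\kappa-2\theta)>0$. A root $\beta$ between these two points gives (11) with $u=f/\|f\|$.

Set $u^+_{k,j}=u$ and $p_k[j+1]=\tilde p_k-f$. The component of $p_k[j+1]$ orthogonal to $w$ is $x_k[j+1]$, as required, and $y_k[j+1]>3/4-0.1>1/2$. By (11),
$$\|\tilde p_k\|^2-\|p_k[j+1]\|^2=(2/\lambda-1)\|f\|^2\in\big[0,\,4\kappa\|\alpha\|^2\big].$$
Thus $1/4\le\|p_k[j+1]\|^2\le1$. Using $\log(1+t)\le t$, we obtain
$$\log\|\tilde p_k\|-\log\|p_k[j+1]\|\le8\kappa\|\alpha\|^2.$$
Summing over $k$ and adding (10) proves (9) at $j+1$.

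*The mirror image.* Apply the orthogonal map $R=2ww^\top-I_M$ to every block. This operation commutes with $Q[j]$ and sends $p^+[j]$ to $p^-[j]$. Hence $p^-$ satisfies the recursion with $u^-_{k,j}=Ru^+_{k,j}$. ∎

## APPENDIX III: PROOF OF THEOREM 1

**(Proof of part (a))** Take an optimal representation on $[0,T]$. Define $b[T+1]$ by the recursion in (4) with $d[T+1]=0$. Put $\omega[i]=\psi[i]-b[i]$, and let $F[i]$ be the inner sum in (7).

Fix a node and a time, drop their indices, and write $\rho=E/(\|g\|^2+\delta)^{1/2}$. By (1),
$$\langle g,h-b\rangle=\langle g,h-z\rangle+\langle g,a\rangle\ge E-\|g\|\|a\|.$$
Therefore
$$\begin{aligned}\|h-\Phi-b\|^2&\le\|h-b\|^2-\mu(2-\mu)\rho^2+2\mu\rho\|a\|\\&\le\|h-b\|^2-\frac{\mu(2-\mu)}2\rho^2+\frac{2\mu}{2-\mu}\|a\|^2.\end{aligned}$$
Let $q[i]:=(4/\epsilon_2)(\|a[i]\|^2+\|c[i]\|^2)$. Summing over the nodes and using $4/\epsilon_2\ge1$, we get
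$$\|\omega[i]-\Phi[i]\|^2+\|c[i]\|^2\le\|\omega[i]\|^2-\frac{\epsilon_1\epsilon_2}2F[i]+q[i].\tag{12}$$

By (2) and (4),
$$\omega[i+1]=P[i](\omega[i]-\Phi[i])-D[i]c[i]-d[i+1].$$
The block matrix $\big[P[i]\ \ D[i]\big]$ has norm one, because $P[i]P[i]^\top+D[i]^2=I$. Hence
$$\|\omega[i+1]\|\le\big(\|\omega[i]-\Phi[i]\|^2+\|c[i]\|^2\big)^{1/2}+\|d[i+1]\|.\tag{13}$$

Define
$$U[i]:=\Big(\|\omega[i]\|^2+\frac{\epsilon_1\epsilon_2}2\sum_{j<i}F[j]+\sum_{j=i}^Tq[j]\Big)^{1/2}.$$
By (12), (13), and the triangle inequality in $\mathbb R^2$, we have $U[i+1]\le U[i]+\|d[i+1]\|$ for $i\le T$. Also $U[0]\le\|d[0]\|+(\sum_jq[j])^{1/2}$. Thus $U[T+1]\le2V[T]/\sqrt{\epsilon_2}$, which implies (7).

**(Proof of part (b))** For 1-Lipschitz costs, $\|g_k[i]\|^2+\delta_k[i]\le1+\bar\delta\le\kappa\epsilon_1$. So the upper bound in (8) follows from (7).

For the lower bound, take a maximizer in Lemma 1. Split each of its blocks into a component along $e_1$ and a component orthogonal to $e_1$. This splitting commutes with $P[i]^\top$ and with $D[i]=(I-W[i]W[i]^\top)^{1/2}\otimes I_M$. Both components therefore satisfy (5). One of them, which we call $x$, has
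$$\sum_{i=0}^T\langle x[i],v[i]\rangle\ge V[T]/2,$$
and all its blocks are orthogonal to one vector $w\in\{e_1,e_2\}$.

Apply Lemma 2 backward in time, to the sequence $\theta x[T],\dots,\theta x[0]$. Use the matrices $P[T-1]^\top,\dots,P[0]^\top$ and the gains $\lambda_k[T-1],\dots,\lambda_k[0]$. Condition (6) follows from (5). In the original time indices, we obtain two families of unit regressors, with matrices $S^\pm[i]$ as in (3), and vectors
$$p^\pm[i]=\pm\theta x[i]+y[i]\otimes w$$
such that
$$p^\pm[i]=(I-S^\pm[i])P[i]^\top p^\pm[i+1]\quad(i<T),\qquad\|p^\pm[T]\|=\sqrt N.$$

Run (3) from $\psi[0]$ with each family, and let $r^\pm[i]=z[i]-\psi^\pm[i]$. Then
$$r^\pm[0]=v[0],\qquad r^\pm[i+1]=P[i](I-S^\pm[i])r^\pm[i]+v[i+1].$$
Since $S^\pm[i]$ is symmetric,
$$\langle p^\pm[i+1],r^\pm[i+1]\rangle=\langle p^\pm[i],r^\pm[i]\rangle+\langle p^\pm[i+1],v[i+1]\rangle.$$
It follows that $\langle p^\pm[T],r^\pm[T]\rangle=\sum_{i=0}^T\langle p^\pm[i],v[i]\rangle$. Subtracting these two identities cancels the terms that contain $y$, and so
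$$\sqrt N\big(\|r^+[T]\|+\|r^-[T]\|\big)\ge2\theta\sum_{i=0}^T\langle x[i],v[i]\rangle\ge\theta V[T].$$
One of the two runs therefore has $\|r[T]\|\ge V[T]/(20\kappa\sqrt N)$. In that run, choose $u_k[T]$ parallel to $r_k[T]$, or arbitrarily if $r_k[T]=0$. Then $\|E[T]\|=\|r[T]\|$, which proves (8).

**(Proof of part (c))** The first statement follows from (7).

Let $V[\infty]=\infty$. Suppose that regressors have been chosen for the times $i<s$, so that $\psi[s]$ is determined. The problem restarted at time $s$ from $\psi[s]$ has no representation of finite size on $[s,\infty)$. Indeed, such a representation would extend to $[0,\infty)$ by setting $a[i]=c[i]=0$ for $i<s$ and solving (4) for $d[0],\dots,d[s]$. This would contradict Lemma 1.

By Lemma 1 again, the least sizes for the restarted problem are unbounded. Part (b) then supplies $T\ge s$ and regressors on $[s,T]$ with $\|E[T]\|\ge s$. Start with $s=0$ and repeat with $s=T+1$. This produces a single sequence of regression costs with unbounded errors.

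**(Proof of part (d))** If (C2) holds, let every block of $b[i]$ equal $h^\star[i]$, and take $c=0$. Then $d[i+1]=b[i+1]-b[i]$, and the size is finite. Hence $V[\infty]<\infty$.

*Uniformly mixing networks.* Assume (C1). A product of $m$ consecutive matrices $P[i]$, multiplied by $I-J$, has norm at most $\eta^{\lfloor m/L\rfloor}$. This bound is summable in $m$. Unrolling the recursion and applying Young's convolution inequality therefore shows that, for any sequence $x$,
$$\sum_i\|x[i+1]-P[i]x[i]\|^2<\infty\ \Longrightarrow\ \sum_i\|(I-J)x[i]\|^2<\infty.\tag{14}$$

Suppose also that $V[\infty]<\infty$, and take a representation of finite size on $[0,\infty)$. By (4) and (14), $(I-J)b$ is square-summable. Hence so is $z-Jb=a+(I-J)b$. Moreover, $Jb[i+1]-Jb[i]=Jd[i+1]$ is summable. Thus (C2) holds, with $h^\star[i]$ equal to the common block of $Jb[i]$.

Finally, $\|\Phi[i]\|^2\le4F[i]$, which is summable by (7). Applying (14) to (2) gives $\sum_i\|(I-J)\psi[i]\|^2<\infty$.

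*Other networks.* Suppose that (C1) fails and that Assumption 2 holds. For every $L$ and every $\eta\in(0,1)$, the inequality in Definition 2 then fails at arbitrarily late times. Otherwise it would hold for all $i\ge i_0$, and hence for all $i\ge0$ with $L+i_0$ in place of $L$.

For $n\ge1$, let $L_n=2^{n+2}$. We can choose times $s_n$ with $s_{n+1}>s_n+2L_n$, and unit vectors $\zeta_n[0]\in\mathbb R^N$ with zero sum, such that
$$\zeta_n[m]:=W[s_n+m-1]\cdots W[s_n]\zeta_n[0]\quad\text{satisfies}\quad\|\zeta_n[2L_n]\|^2\ge1-2^{-n-1}.$$
Every $\zeta_n[m]$ has zero sum, and its norm is nonincreasing in $m$. Define
$$x[s_n+m]:=\theta\Big(1-\frac{|m-L_n|}{L_n}\Big)\zeta_n[m]\otimes e_1\qquad(0\le m\le2L_n),$$
and put $x[i]=0$ at all other times.

The $n$th window contributes at most $2\theta^2/L_n=\theta^22^{-n-1}$ to $\sum_i\|x[i+1]-P[i]x[i]\|^2$. By telescoping, it contributes at most $\theta^22^{-n-1}$ to $\sum_i(\|x[i]\|^2-\|P[i]x[i]\|^2)$. Hence (6) holds with $Q[i]=P[i]$.

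Apply Lemma 2 with $w=e_2$ and $\lambda_{k,i}=\lambda_k[i+1]$. It gives regressors for all times $i\ge1$, and vectors $p[i]=x[i]+y[i]\otimes e_2$, with
$$p[i+1]=(I-S[i+1])P[i]p[i].$$
Choose $u_k[0]\perp p_k[0]$, so that $(I-S[0])p[0]=p[0]$.

Consider two runs of (3) with these regressors, whose initial points differ by $p[0]$. By induction, their difference at time $i+1$ is $P[i]p[i]$. At $i=s_n+L_n$, the first coordinates of the blocks of this difference form the vector $\theta\zeta_n[L_n+1]$. This vector has zero sum and norm at least $\theta/2$. The two runs therefore cannot both reach consensus.

For fixed regressors, $\psi[i]$ is an affine function of $\psi[0]$. So the set of initial points that lead to consensus is either empty or an affine subspace. We have just shown that it is not the whole space, and hence it has measure zero.

The closing equivalence of the theorem follows by combining (c) and (d). ∎

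## APPENDIX IV: PROOF OF PROPOSITION 1

By Theorem 1, it suffices to show that (C2), with $z_k[i]=h^\circ[i]$, holds almost surely for $\gamma>3/4$ and fails almost surely for $\gamma\le3/4$. Let $I_n=\{n^2,\dots,(n+1)^2-1\}$.

*Part i)* Put $h^\star[i]=h^\circ[n^2]$ for $i\in I_n$. For $n\ge1$ and $n^2\le i\le(n+1)^2$,
$$\mathbb E\|h^\circ[i]-h^\circ[n^2]\|^2\le3Mn^{1-4\gamma}.$$
The expectations of the two series in (C2) are thus bounded by constant multiples of $\sum_{n\ge1}n^{1/2-2\gamma}$ and $\sum_{n\ge1}n^{2-4\gamma}$. Both are finite for $\gamma>3/4$.

*Part ii)* For $n\ge1$, define
$$Y_n:=\frac1n\sum_{j=0}^{n-1}\big(h^\circ[n^2+n+j]-h^\circ[n^2+j]\big)=\sum_{m=1}^{2n-1}\frac{\min\{m,2n-m\}}{n\,(n^2+m)^\gamma}\,\xi[n^2+m].$$
These centered Gaussian vectors are independent. For $\gamma\le3/4$, each coordinate of $Y_n$ has variance at least $(n/3)(n+1)^{-3}\ge1/(24n^2)$. Hence the indicators $\chi_n$ of the events $\|Y_n\|\ge2/n$ have means bounded away from zero.

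The series $\sum_n(\chi_n-\mathbb E\chi_n)/n$ has independent centered terms with summable variances, so it converges almost surely. Therefore $\sum_n\chi_n/n=\infty$ almost surely.

Suppose that (C2) holds for such a realization. Put
$$B_n=\sum_{i\in I_n}\|h^\star[i+1]-h^\star[i]\|,\qquad A_n=\Big(\sum_{i\in I_n}\|h^\circ[i]-h^\star[i]\|^2\Big)^{1/2}.$$
The triangle and Cauchy–Schwarz inequalities give
$$\|Y_n\|\le B_n+\sqrt{2/n}\,A_n\le B_n+\frac{A_n^2}2+\frac1n.$$
Thus $\chi_n/n\le B_n+A_n^2/2$. The right-hand side is summable by (C2), which is a contradiction. ∎
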